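\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{On the optimal complexity of doubly stochastic regularization for linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly stochastic methods for linear inverse problems sample a data block and a signal block together, in order to scale well in both sizes. We study what such sampling can achieve when the operator is accessed through products with its blocks $A_{ij}$, whose norms have known bounds $a_{ij}$. We construct a method whose stochastic steps use one block each. Stopped by the discrepancy principle, it is a regularization method for every bounded operator. It is order optimal with probability one under H\"older source conditions of any order $\nu$ up to a freely chosen limit. For small noise level $\delta$ it needs $\mathcal O(\Gamma\delta^{-1/(2\nu+1)})$ block products in expectation, where $\Gamma$ is the sum of the $\ell^{2/3}$ quasi-norms of all rows and columns of $(a_{ij})$.

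For infinite-dimensional blocks and high accuracy, we prove lower bounds for all randomized algorithms. If the equation may include known linear constraints on signal and data, they match the upper bound up to a constant for every $(a_{ij})$, also when the blocks have different costs. Without constraints, they match up to logarithms when all rows and columns of $(a_{ij})$ are rearrangements of one vector. For $n\times n$ blocks with $a_{ij}=(1+|i-j|)^{-s}$, $0\le s\ne3/2$, the optimal dependence on $n$ is $n^{\max(1,5/2-s)}$, whereas methods that work with whole block rows or columns need at least order $n^2$.
\end{abstract}

\section{Introduction}

We consider linear ill-posed problems whose forward operator is split in both variables. Let $X=X_1\times\cdots\times X_{n_x}$ and $Y=Y_1\times\cdots\times Y_{n_y}$ be products of real Hilbert spaces, and let $A:X\to Y$ have blocks $A_{ij}:X_j\to Y_i$ with known bounds $\|A_{ij}\|\le a_{ij}$. We call the matrix $a=(a_{ij})\neq0$ the \emph{profile}. The task is to approximate the minimum-norm solution $x^\dag$ of
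\begin{equation}\label{eqn:lininv}
Kx=y^\dag,\qquad K=W_YAW_X,
\end{equation}
from data $y^\delta$ with $\|y^\delta-y^\dag\|\le\delta$. The \emph{weights} $W_X:\mathcal X\to X$ and $W_Y:Y\to\mathcal Y$ are known operators between Hilbert spaces, of norm at most one, and are regarded as cheap. They can express a linear constraint that ties the signal blocks together, a smoothness prior, or the removal of a nuisance component from the data. When both are identities, we speak of the \emph{plain problem}. The expensive operation is a \emph{block product}, that is, one application of some $A_{ij}$ or $A_{ij}^*$. It has a cost $c_{ij}>0$.

Stochastic gradient descent (SGD) samples block rows, and randomized block coordinate descent (RBCD) samples block columns. For their regularization theory see \cite{JinLu,JahnJin,JinLiu}; recent rate results under the discrepancy principle are in \cite{JahnPS,QJin}. Xia and Zhou \cite{XiaZhou} combined the two samplings into the doubly stochastic block gradient descent (DSBGD) method. They proved order-optimal rates for source conditions of order $\nu\le\frac12$, under a range condition on $A$ and with \textit{a priori} stopping after at least order $\delta^{-2/(2\nu+1)}$ steps. However, a DSBGD step updates the residual with a whole block column, so it costs $n_y+1$ block products, which is comparable to an RBCD step. This leaves open the question behind the method. Can one regularize more cheaply by sampling single blocks than by sampling rows or columns, and what is the least possible cost?

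Related upper bounds are known for well-posed problems. The closest method is DSCOVR \cite{DSCOVR}, a variance-reduced primal-dual method that uses one block per step; see also \cite{XiaoLiu}. General variance-reduced methods for saddle point problems apply as well \cite{BalamuruganBach,AlacaogluMalitsky,QZhou}, and fractional quasi-norms of Lipschitz constants occur in the upper bounds of \cite{Diakonikolas}. Lower bounds for products with the whole operator are given in \cite{Nemirovsky} for deterministic algorithms and in \cite{DEM} for randomized ones. These works do not determine how the cost depends on the profile.

We now describe our method. View the rows and columns as the vertices of a bipartite graph with edge set $E=\{(i,j):a_{ij}>0\}$, and let $E_v$ be the set of edges at the vertex $v$. Isolated vertices are discarded. For $\sigma>0$, Tikhonov regularization with parameter $\sigma^2$ is equivalent to
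\begin{equation}\label{eqn:saddle}
(\sigma+S)u=f,\qquad u=(x,z),\quad Su=(K^*z,-Kx),\quad f=(0,-y^\delta).
\end{equation}
For $e=(i,j)$ let $R_eu=((W_Xx)_j,(W_Y^*z)_i)$ and $S_e(x',z')=(A_{ij}^*z',-A_{ij}x')$. Then $S_e$ is skew-adjoint, $\|S_e\|\le a_e$, and $S=\sum_eR_e^*S_eR_e$. Fix rates $p_e>0$, and put $P=\sum_ep_e$ and $\gamma_e=2a_e^2/p_e$.

A \emph{sweep} from $u_0$ sets $\zeta_0^e=R_eu_0$ for all $e$ and makes $M=\lceil20P/\sigma\rceil$ steps. Step $t$ first solves
\begin{equation}\label{eqn:drift}
\bar u_t=u_t-P^{-1}\Big(\sigma\bar u_t-f+\sum_{e\in E}R_e^*\big[S_e\zeta_t^e+\gamma_e(R_e\bar u_t-\zeta_t^e)\big]\Big)
\end{equation}
for $\bar u_t$. It then draws one edge $e$ with probability $p_e/P$ and sets
\begin{equation}\label{eqn:jump}
u_{t+1}=\bar u_t-p_e^{-1}R_e^*S_e(R_e\bar u_t-\zeta_t^e),\qquad\zeta_{t+1}^e=R_e\bar u_t,
\end{equation}
leaving the other $\zeta^{e'}$ unchanged. The sweep returns $M^{-1}\sum_{t=0}^{M-1}\bar u_t$. The vectors $S_e\zeta^e_t$ are stored, so \eqref{eqn:drift} needs no block product and \eqref{eqn:jump} needs two.

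Algorithm \ref{alg} uses sweeps to follow the Tikhonov path. It has an integer parameter $q\ge1$ and a discrepancy parameter $\tau>1$. We write $L_0,\dots,L_{q-1}$ for the Lagrange basis polynomials of the nodes $1,4,\dots,4^{q-1}$, and set $\vartheta=(\tau-1)/(2\sum_l|L_l(0)|)$.

\medskip
\begin{algorithm}[H]
\For{$k=1-q,\,2-q,\dots$}{
Set $\sigma_k=2^{-k}P$\\
Set $u=0$ if $k\le0$, and $u=\sum_{l=0}^{q-1}L_l(\frac14)\big(\tilde x_{k-1-l},\,2^{-l-1}\tilde z_{k-1-l}\big)$ otherwise\\
Repeat sweeps with $\sigma=\sigma_k$, each replacing $u$ by its output, until $\|(\sigma_k+S)u-f\|\le\vartheta\delta$\\
Set $(\tilde x_k,\tilde z_k)=u$\\
If $k\ge0$, set $x_k^\delta=\sum_{l=0}^{q-1}L_l(0)\tilde x_{k-l}$, and stop with $k_*=k$ if $\|Kx_k^\delta-y^\delta\|\le\tau\delta$}
\caption{Doubly stochastic regularization for problem \eqref{eqn:lininv}.\label{alg}}
\end{algorithm}
\medskip

Several ingredients are known. The table of stored products is that of SAGA \cite{SAGA,DSCOVR}. The term with $\gamma_e$ is a negative momentum as in \cite{Katyusha,AlacaogluMalitsky}, here with a separate anchor and time scale for each block. The combination defining $x_k^\delta$ is extrapolated Tikhonov regularization \cite{HPR}.

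We prove that Algorithm \ref{alg} is an order-optimal regularization method, without structural conditions on $A$, whenever the rows and columns of $(a_{ij}/p_{ij})$ have Euclidean norm at most one. We then show that, in the worst case over the weights, this condition is necessary up to a constant for \emph{any} algorithm. In that setting we obtain the optimal cost at high accuracy for every profile and all block costs. For the plain problem we prove the corresponding lower bound for homogeneous profiles, up to logarithms, and for noncritical power-law profiles, up to constants.

Section \ref{sec:main} states and discusses the results. Section \ref{sec:conv} analyzes the algorithm, and Section \ref{sec:lower} proves the lower bounds. Two auxiliary lemmas are proved in Appendix \ref{app}.

\section{Main results and discussions}\label{sec:main}

We use one condition on the sampling rates and the classical source condition.

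\begin{assumption}\label{ass:rates}
For every vertex $v$, there holds $\sum_{e\in E_v}a_e^2/p_e^2\le1$.
\end{assumption}

\begin{assumption}[Source condition]\label{ass:source}
There holds $x^\dag=(K^*K)^\nu w$ with $\nu>0$ and $\|w\|\le\rho$.
\end{assumption}

\begin{theorem}[Regularizing property]\label{thm:reg}
Let Assumption \ref{ass:rates} hold and let $y^\dag$ lie in the range of $K$. For every $\delta>0$, Algorithm \ref{alg} terminates almost surely, and $\|x_{k_*}^\delta-x^\dag\|$ is at most a deterministic quantity that tends to zero as $\delta\to0^+$.
\end{theorem}

\begin{theorem}[Convergence rates and block counts]\label{thm:rate}
Let Assumptions \ref{ass:rates} and \ref{ass:source} hold with $\nu\le q-\frac12$, and suppose that $0<\sigma_\delta:=(\delta/\rho)^{1/(2\nu+1)}\le P$. Then, almost surely,
\[
\|x_{k_*}^\delta-x^\dag\|\le C\rho^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}}.
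\]
For each $e\in E$, the number $Q_e$ of products with $A_e$ or $A_e^*$, including those in all initializations and stopping tests, satisfies
\[
\E[Q_e]\le C\big(p_e/\sigma_\delta+\ln^2(2P/\sigma_\delta)\big).
\]
The constant $C$ depends only on $q$ and $\tau$.
\end{theorem}

To choose the rates, define
\begin{equation}\label{eqn:Gamma}
N_v=\sum_{e\in E_v}(c_ea_e)^{2/3},\qquad
\Gamma=\sum_vN_v^{3/2},\qquad
p_{ij}=\Big(\frac{a_{ij}^2}{c_{ij}}\Big)^{1/3}\big(N_i^{1/2}+N_j^{1/2}\big),
\end{equation}
where $N_i$ belongs to row $i$ and $N_j$ to column $j$. These rates satisfy Assumption \ref{ass:rates}, because $a_e^2/p_e^2\le(c_ea_e)^{2/3}/N_v$ for $e\in E_v$. They give $\sum_ec_ep_e=\Gamma$.

For the remaining results, all $X_j$ and $Y_i$ are separable and infinite-dimensional. Fix $a$, $c$, the weights, $\nu$, $\rho$ and $\delta\ge0$. An \emph{instance} consists of $A$ with $\|A_{ij}\|\le a_{ij}$, a solution $x^\dag$ satisfying Assumption \ref{ass:source}, and data $y^\delta$. An \emph{algorithm} receives $y^\delta$ and learns about $A$ only through block products. It may be adaptive and randomized, and all other (measurable) computations are free. Let $\comp(\varepsilon,\delta)$ be the infimum of the worst-case expected cost over all algorithms whose mean squared error is at most $\varepsilon^2$ on every instance.

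\begin{theorem}[Optimal cost for every profile]\label{thm:comp}
There is a constant $C_\nu$, depending only on $\nu$, with the following property. For every profile $a$ and all costs $c$ there is $\varepsilon_0=\varepsilon_0(a,c,\nu,\rho)>0$ such that, whenever
\begin{equation}\label{eqn:regime}
0<\varepsilon\le\varepsilon_0\quad\mbox{and}\quad0\le\delta\le C_\nu^{-1}\rho\,(\varepsilon/\rho)^{1+\frac1{2\nu}},
\end{equation}
the following statements hold.
\begin{itemize}
\item[\rm(i)] For all weights, $\comp(\varepsilon,\delta)\le C_\nu\Gamma(\rho/\varepsilon)^{\frac1{2\nu}}$. Algorithm \ref{alg} attains this bound.
\item[\rm(ii)] For certain weights that depend only on $a$, with $W_X$ and $W_Y^*$ isometries,
\[
\comp(\varepsilon,\delta)\ge C_\nu^{-1}\Gamma(\rho/\varepsilon)^{\frac1{2\nu}}.
\]
\end{itemize}
\end{theorem}

The largest $\delta$ in \eqref{eqn:regime} corresponds to order-optimal accuracy, and there the cost has order $\Gamma(\rho/\delta)^{1/(2\nu+1)}$. The weights in (ii) only restrict the signal to a known subspace and project the data onto a known subspace. Since the costs are arbitrary, the theorem also determines how the work can be distributed among the blocks.

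\begin{corollary}[Necessity of Assumption \ref{ass:rates}]\label{cor:nec}
Take the weights of Theorem \ref{thm:comp}(ii) and any numbers $p_e>0$. Suppose that, for exact data and all small $\varepsilon$, some algorithm has mean squared error at most $\varepsilon^2$ and $\E[Q_e]\le p_e(\rho/\varepsilon)^{1/(2\nu)}$ for all $e$, on every instance. Then $\sum_{e\in E_v}a_e^2/p_e^2\le C_\nu^2$ for every $v$.
\end{corollary}

We turn to the plain problem. Call a profile \emph{homogeneous} if $n_x=n_y=n$ and all its rows and columns are rearrangements of one vector. Examples are the profiles of periodic convolutions on uniform partitions, in any dimension, and regular sparsity patterns.

\begin{theorem}[Plain problem]\label{thm:plain}
Consider the plain problem with $n_x=n_y=n$ and $c_{ij}=1$, in the regime \eqref{eqn:regime} with $\varepsilon_0$ sufficiently small.
\begin{itemize}
\item[\rm(i)] For every homogeneous profile, with $C$ depending only on $\nu$,
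\[
C^{-1}\ln^{-9/2}(2n)\,\Gamma\le(\varepsilon/\rho)^{\frac1{2\nu}}\comp(\varepsilon,\delta)\le C\,\Gamma.
\]
\item[\rm(ii)] Let $a_{ij}=(1+|i-j|)^{-s}$ with $0\le s\ne\frac32$. Up to constants depending only on $\nu$ and $s$,
\[
\comp(\varepsilon,\delta)\asymp n^{\max(1,\frac52-s)}(\rho/\varepsilon)^{\frac1{2\nu}}.
\]
An algorithm that applies only whole block rows, whole block columns and their adjoints, at cost $n$ each, needs a cost of at least order $n^2(\rho/\varepsilon)^{1/(2\nu)}$.
\end{itemize}
\end{theorem}

\begin{remark}
For $s>\frac12$, part (ii) separates doubly stochastic methods from all row and column methods, including Krylov methods and accelerated forms of SGD and RBCD. For $s>\frac32$ the gain is a factor $n$. In that case, the leading terms of the known bounds for one problem \eqref{eqn:saddle} are, up to logarithms, $n^{5/2}/\sigma$ for accelerated DSCOVR with uniform sampling \cite{DSCOVR} and $n^{3/2}/\sigma$ for the method of \cite{AlacaogluMalitsky} with probabilities proportional to $a_{ij}$. The leading term for a sweep is $n/\sigma$.
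\end{remark}

\begin{remark}
Theorem \ref{thm:reg} allows $K$ to have a null space. This is not true of DSBGD. For $A=(1,1)$, $y^\dag=1$, stepsize $\frac12$ and initial guess zero, its $k$th step adds $2^{-k}$ to a random coordinate. The limit is $(U,1-U)$ with $U$ uniform on $[0,1]$, whereas $x^\dag=(\frac12,\frac12)$. Thus \cite[Theorem 2.1]{XiaZhou} needs a further hypothesis, such as injectivity.
\end{remark}

\begin{remark}
For the plain problem, \eqref{eqn:drift} decouples over the spaces $X_j$ and $Y_i$. Between two draws that involve a given component, that component follows a fixed affine recursion with a scalar coefficient. Its value and running sum can therefore be computed in closed form when needed. A step then takes two block products and $\mathcal O(1)$ vector operations in one $X_j$ and one $Y_i$. The price is the storage of $\zeta^e$ and $S_e\zeta^e$ for every edge, and two passes over the blocks per sweep. These passes give the logarithmic term in Theorem \ref{thm:rate}, which may dominate for moderate $\delta$.
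\end{remark}

\begin{remark}
We do not determine the complexity of the plain problem for every profile. For example, if $n_y=1$, accelerated coordinate descent \cite{AQRY} solves a Tikhonov problem with order $\sum_ja_{1j}/\sigma$ products for small $\sigma$, up to logarithms, and this can be much less than $\Gamma/\sigma$. Theorem \ref{thm:comp} shows that such savings do not survive general linear constraints.
\end{remark}

\section{Regularizing property and convergence rates}\label{sec:conv}

Assumption \ref{ass:rates} holds throughout this section. It implies $a_e\le p_e$, hence $\|K\|\le P$, and
\begin{equation}\label{eqn:mass}
\sum_e\frac{\gamma_e}{p_e}\|R_eu\|^2\le2\|u\|^2\quad\mbox{for all }u.
\end{equation}
Let $u^*$ solve \eqref{eqn:saddle}. Since $S$ is skew-adjoint,
\begin{equation}\label{eqn:cert}
\|(\sigma+S)u-f\|^2=\sigma^2\|u-u^*\|^2+\|S(u-u^*)\|^2.
\end{equation}

\subsection{Analysis of one sweep}

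The next lemma bounds the \emph{residual} after a sweep by the \emph{error} before it. The residual can be computed, which is why the error bounds in our theorems hold with probability one.

\begin{lemma}\label{lem:sweep}
The output $\hat u$ of a sweep from $u_0$ satisfies
\[
\E\big[\|(\sigma+S)\hat u-f\|^2\big]\le\tfrac14\sigma^2\|u_0-u^*\|^2.
\]
The expected number of successive sweeps until the residual is at most $\vartheta\delta$ does not exceed $3+\log_2^+\big(\sigma\|u_0-u^*\|/(\vartheta\delta)\big)$.
\end{lemma}

\begin{proof}
Subtracting $u^*$ from $u_t$ and $\bar u_t$, and $R_eu^*$ from $\zeta_t^e$, we may assume $f=0$ and $u^*=0$. Put $h=P^{-1}$, $\Delta_t^e=R_e\bar u_t-\zeta_t^e$ and
\[
\Psi_t=\|u_t\|^2+\sum_e\frac{\gamma_e}{p_e}\|\zeta_t^e\|^2,\qquad
\mathcal D_t=h\sum_e\frac{a_e^2}{p_e}\|\Delta_t^e\|^2.
\]
Let $\E_t$ be the expectation over the draw in step $t$. Skew-adjointness gives $\langle R_e\bar u_t,S_e\zeta_t^e\rangle=-\langle R_e\bar u_t,S_e\Delta_t^e\rangle$. From $\|\bar u_t\|^2\le\|u_t\|^2+2\langle\bar u_t,\bar u_t-u_t\rangle$, $\|R_e\|\le1$ and \eqref{eqn:drift}--\eqref{eqn:jump}, we get
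\begin{align*}
\|\bar u_t\|^2-\|u_t\|^2&\le2h\sum_e\langle R_e\bar u_t,S_e\Delta_t^e-\gamma_e\Delta_t^e\rangle,\\
\E_t\|u_{t+1}\|^2-\|\bar u_t\|^2&\le-2h\sum_e\langle R_e\bar u_t,S_e\Delta_t^e\rangle+\mathcal D_t,\\
\E_t\sum_e\frac{\gamma_e}{p_e}\big(\|\zeta_{t+1}^e\|^2-\|\zeta_t^e\|^2\big)&=2h\sum_e\gamma_e\langle R_e\bar u_t,\Delta_t^e\rangle-2\mathcal D_t.
\end{align*}
Their sum is $\E_t\Psi_{t+1}\le\Psi_t-\mathcal D_t$. With \eqref{eqn:mass}, this yields
\begin{equation}\label{eqn:energy}
\E\Psi_M+\sum_{t<M}\E\mathcal D_t\le\Psi_0\le3\|u_0\|^2.
\end{equation}

Next let $b_t=u_t+\sum_e(\gamma_e/p_e)R_e^*\zeta_t^e$. By the Cauchy--Schwarz inequality and \eqref{eqn:mass}, $\|b_t\|^2\le3\Psi_t$. If $e_t$ is the edge drawn in step $t$, then
\[
b_{t+1}-b_t=-h(\sigma+S)\bar u_t+\eta_t,\qquad
\eta_t=p_{e_t}^{-1}R_{e_t}^*(\gamma_{e_t}-S_{e_t})\Delta_t^{e_t}-h\sum_eR_e^*(\gamma_e-S_e)\Delta_t^e.
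\]
The $\eta_t$ are martingale differences. Since $\gamma_e\le2a_e$, we have $\|\gamma_e-S_e\|^2\le\gamma_e^2+a_e^2\le5a_e^2$, and so $\E_t\|\eta_t\|^2\le5\mathcal D_t$. Summing over $t$ gives $hM(\sigma+S)\hat u=b_0-b_M+\sum_t\eta_t$. By \eqref{eqn:energy},
\[
hM\,\E\big[\|(\sigma+S)\hat u\|^2\big]^{1/2}\le(3+3+\sqrt{15})\|u_0\|\le10\|u_0\|.
\]
As $hM\ge20/\sigma$, the first claim follows.

By \eqref{eqn:cert} and induction, the mean squared residual after $r\ge1$ sweeps is at most $4^{-r}\sigma^2\|u_0\|^2$. Hence more than $r$ sweeps are needed with probability at most $\min\{1,4^{-r}\sigma^2\|u_0\|^2/(\vartheta\delta)^2\}$. Summing over $r$ proves the second claim.
\end{proof}

\subsection{Analysis of the outer iteration}

The solution of \eqref{eqn:saddle} with $\sigma=\sigma_k$ is $u_k^*=(K^*\lambda_k,-\sigma_k\lambda_k)$, where $\lambda_k=(\sigma_k^2+KK^*)^{-1}y^\delta$. For $k\ge0$ define
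\[
\phi_k(t)=\prod_{l=0}^{q-1}\frac{\sigma_{k-l}^2}{\sigma_{k-l}^2+t},\qquad
g_k(t)=\frac{1-\phi_k(t)}t,\qquad
\beta_k=\|K\phi_k(K^*K)x^\dag\|.
\]
Then $0\le\phi_k\le1$, $tg_k(t)^2\le g_k(t)\le\sum_l\sigma_{k-l}^{-2}\le\frac43\sigma_k^{-2}$, and
\begin{equation}\label{eqn:filter}
t^s\phi_k(t)\le(2^{q-1}\sigma_k)^{2s},\qquad0\le s\le q.
\end{equation}

\begin{lemma}\label{lem:outer}
For $k\ge0$, the iterates of Algorithm \ref{alg} satisfy
\begin{gather}
\|x_k^\delta-x^\dag\|\le\|\phi_k(K^*K)x^\dag\|+2\tau\delta/\sigma_k,\label{eqn:err}\\
\big|\,\|Kx_k^\delta-y^\delta\|-\beta_k\big|\le\tfrac12(\tau+1)\delta.\label{eqn:res}
\end{gather}
The starting point $u$ of stage $k+1$ satisfies $\sigma_{k+1}\|u-u_{k+1}^*\|\le\beta_k+\tau\delta$.
\end{lemma}

\begin{proof}
We use the interpolation identity
\begin{equation}\label{eqn:interp}
\frac1{\alpha+t}-\sum_{l=0}^{q-1}\frac{L_l(\alpha/\sigma_k^2)}{\sigma_{k-l}^2+t}=\frac1{\alpha+t}\prod_{l=0}^{q-1}\frac{\sigma_{k-l}^2-\alpha}{\sigma_{k-l}^2+t}.
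\end{equation}
It holds because, after multiplication by $\alpha+t$, both sides are polynomials of degree at most $q$ in $\alpha$ that agree at the points $\sigma_{k-l}^2$ and $-t$.

With $\alpha=0$, it gives $\bar x_k:=\sum_lL_l(0)K^*\lambda_{k-l}=K^*g_k(KK^*)y^\delta$. Therefore
\[
\bar x_k-x^\dag=-\phi_k(K^*K)x^\dag+K^*g_k(KK^*)(y^\delta-y^\dag),\qquad y^\delta-K\bar x_k=\phi_k(KK^*)y^\delta.
\]
By \eqref{eqn:cert} and the choice of $\vartheta$, both $\sigma_k\|x_k^\delta-\bar x_k\|$ and $\|K(x_k^\delta-\bar x_k)\|$ are at most $\frac12(\tau-1)\delta$. This proves \eqref{eqn:err} and \eqref{eqn:res}.

Now take $\alpha=\sigma_{k+1}^2$. If the earlier stages were solved exactly, then $u_{k+1}^*-u$ would equal $(K^*\eta,-\sigma_{k+1}\eta)$ with $\eta=\lambda_{k+1}-\sum_lL_l(\frac14)\lambda_{k-l}$. By \eqref{eqn:interp}, its squared norm is
\[
\langle(\alpha+KK^*)\eta,\eta\rangle\le\alpha^{-1}\|\phi_k(KK^*)y^\delta\|^2\le\alpha^{-1}(\beta_k+\delta)^2.
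\]
Since $|L_l(\frac14)|\le|L_l(0)|$, the errors of the earlier stages move $u$ by at most $(\tau-1)\delta/(2\sigma_k)$. The last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Each stage ends almost surely by Lemma \ref{lem:sweep}. The functions $\sqrt t\,\phi_k(t)/\sigma_k$ are uniformly bounded by \eqref{eqn:filter} and tend to zero pointwise. Hence $\beta_k=o(\sigma_k)$ by dominated convergence. Let $k(\delta)$ be the first $k\ge0$ with $\beta_k\le\frac12(\tau-1)\delta$. By \eqref{eqn:res},
\begin{equation}\label{eqn:stop}
k_*\le k(\delta)\quad\mbox{and}\quad\beta_{k_*}\le2\tau\delta.
\end{equation}
We have $\delta/\sigma_{k(\delta)}\to0$. This is clear if $k(\delta)$ stays bounded, and otherwise it follows from $\frac12(\tau-1)\delta<\beta_{k(\delta)-1}=o(\sigma_{k(\delta)})$. Let $\Pi_\delta$ be the spectral projector of $K^*K$ for $[0,\delta]$. Then \eqref{eqn:err} and \eqref{eqn:stop} give
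\[
\|x_{k_*}^\delta-x^\dag\|\le\|\Pi_\delta x^\dag\|+2\tau\sqrt\delta+2\tau\delta/\sigma_{k(\delta)}.
\]
The right side tends to zero because $x^\dag$ is orthogonal to the null space of $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By \eqref{eqn:filter}, $\beta_k\le\rho(2^{q-1}\sigma_k)^{2\nu+1}$. Let $\bar k$ be the first $k\ge0$ for which this bound is at most $\frac12(\tau-1)\delta$. Then $k_*\le\bar k$, and $C^{-1}\sigma_\delta\le\sigma_{\bar k}\le C\sigma_\delta$ since $\sigma_\delta\le\sigma_0$. H\"older's inequality for the spectral measure of $w$ gives
\[
\|\phi_k(K^*K)x^\dag\|\le\rho^{\frac1{2\nu+1}}\beta_k^{\frac{2\nu}{2\nu+1}}.
\]
The error bound now follows from \eqref{eqn:err} and \eqref{eqn:stop}.

The starting point $u$ of any stage $k$ satisfies
\[
\sigma_k\|u-u_k^*\|\le\tau\delta+\rho(2^q\sigma_k)^{2\nu+1}.
\]
For $k\ge1$ this is Lemma \ref{lem:outer}. For $k\le0$ it follows from $\sigma_k\|u_k^*\|\le\|y^\delta\|\le\delta+\rho P^{2\nu+1}$. By Lemma \ref{lem:sweep}, stage $k\le\bar k$ thus takes at most $C(1+\bar k-k)$ sweeps in expectation. Conditionally on the past, a sweep and its residual test use block $e$ at most $4+2Mp_e/P\le6+40p_e/\sigma_k$ times in expectation. The discrepancy test reuses the vectors $K\tilde x_{k-l}$. Hence
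\[
\E[Q_e]\le C\sum_{k=1-q}^{\bar k}(1+\bar k-k)\Big(1+2^{k-\bar k}\frac{p_e}{\sigma_{\bar k}}\Big)\le C\Big((\bar k+q)^2+\frac{p_e}{\sigma_\delta}\Big).
\]
Finally, $\bar k\le\log_2(CP/\sigma_\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}(i)]
Run Algorithm \ref{alg} with $\tau=2$, $q=\lceil\nu+\frac12\rceil$, the rates \eqref{eqn:Gamma}, and the noise bound $\delta'=\kappa\rho(\varepsilon/\rho)^{1+1/(2\nu)}$. For a small $\kappa=\kappa(\nu)$, Theorem \ref{thm:rate} gives an error of at most $\varepsilon$ whenever $\delta\le\delta'$. The expected cost is at most $C\big(\Gamma/\sigma_{\delta'}+\ln^2(2P/\sigma_{\delta'})\sum_ec_e\big)$, and the first term dominates for small $\varepsilon$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Classical lower bounds use a chain of coordinates, of which each product reveals one more \cite{Nemirovsky}. We use a tree whose nodes are words in the alphabet $E$. A node can be reached only if its word is a subsequence of the sequence of blocks that the algorithm has used.

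\subsection{Reduction to a counting problem}

Put $\sigma=(4\varepsilon/\rho)^{1/(2\nu)}$. Both constructions below produce a \emph{model} of the following kind.
\begin{itemize}
\item There are finitely many Euclidean spaces $H_\alpha$ and finitely many linear maps $T$ between them. The blocks $A_{ij}$ are assembled from these maps, and a block product amounts to a bounded number of products with maps $T$ or $T^*$.
\item The bounds $\|A_{ij}\|\le a_{ij}$ remain valid if each $T$ is tensored with an identity and each enlarged space is rotated. The operator $K$ is then tensored and rotated in the same way. The enlarged spaces are embedded in copies of $\ell^2$, with all maps extended by zero.
\item There is a unit vector $x^0$ in the spectral subspace of $K^*K$ for $[\sigma^2,\infty)$.
\end{itemize}
A sequence of products defines \emph{reached subspaces} $U_\alpha\subset H_\alpha$. Initially $U_\alpha$ is spanned by the component of $Kx^0$ in $H_\alpha$, if there is one. A product with a map $T:H_\alpha\to H_{\alpha'}$, possibly an adjoint, replaces $U_{\alpha'}$ by $U_{\alpha'}+TU_\alpha$. The \emph{reached mass} is the squared norm of the projection of $x^0$ onto $\bigoplus_\alpha U_\alpha$.

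\begin{lemma}\label{lem:reduce}
If every sequence of block products of cost at most $B$ has reached mass at most $\frac12$, then $\comp(\varepsilon,\delta)\ge B/4$ for all $\delta\ge0$.
\end{lemma}

\begin{proof}
The vector $x^\dag=\rho\sigma^{2\nu}x^0=4\varepsilon x^0$ satisfies Assumption \ref{ass:source}. Take exact data and randomize the instance as in Lemma \ref{lem:rotate}. Suppose that an algorithm has expected cost at most $B/4$, and interrupt it if its cost is about to exceed $B$. The interruption has probability at most $\frac14$. By Lemma \ref{lem:rotate}, the interrupted algorithm has squared error at least $\frac14(4\varepsilon)^2$ with probability at least $\frac34$. The original algorithm therefore has mean squared error at least $2\varepsilon^2$ on the random instance, and hence on some instance.
\end{proof}

\subsection{Arbitrary profiles}

\begin{proof}[Proof of Theorem \ref{thm:comp}(ii)]
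\emph{Step 1: the weights.} For each vertex $v$ take copies $H_v$ and $H_{v,e}$, $e\in E_v$, of $\ell^2$. Put $H_v'=\bigoplus_{e\in E_v}H_{v,e}$ and $\bar a_v^2=\sum_{e\in E_v}a_e^2$. Consider operators
\begin{equation}\label{eqn:T}
T_{v,e}:H_v\to H_{v,e},\quad\|T_{v,e}\|\le a_e,\qquad T_{v,0}:H_v\to H_v',\quad\|T_{v,0}\|\le\bar a_v,
\end{equation}
and set $G_v=(T_{v,e})_{e\in E_v}+T_{v,0}$. Define $B_{v,e}:H_v\to H_{v,e}\oplus H_v'$ and $J_v:\bigoplus_{e\in E_v}(H_{v,e}\oplus H_v')\to H_v'$ by
\[
B_{v,e}u=\frac1{\sqrt2}\Big(T_{v,e}u,\frac{a_e}{\bar a_v}T_{v,0}u\Big),\qquad
J_v(g_e,g_e')_{e}=\frac1{\sqrt2}\Big((g_e)_e+\sum_{e\in E_v}\frac{a_e}{\bar a_v}g_e'\Big).
\]
Then $\|B_{v,e}\|\le a_e$, $J_vJ_v^*=I$ and $J_v(B_{v,e})_e=\frac12G_v$. Writing $e=(i,j)$, identify
\[
X_j=H_j\oplus\bigoplus_{e\in E_j}(H_{i,e}\oplus H_i'),\qquad
Y_i=H_i\oplus\bigoplus_{e\in E_i}(H_{j,e}\oplus H_j').
\]
Let $A_{ij}$ act as $B_{j,e}\oplus B_{i,e}^*$ between the corresponding summands, and as zero on the others. Then $\|A_{ij}\|\le a_{ij}$. The weights
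\[
W_X=\bigoplus_jI_{H_j}\oplus\bigoplus_iJ_i^*,\qquad W_Y=\bigoplus_jJ_j\oplus\bigoplus_iI_{H_i}
\]
depend only on $a$, and they give
\begin{equation}\label{eqn:K}
K=\frac12\Big(\bigoplus_{\text{columns }j}G_j\oplus\bigoplus_{\text{rows }i}G_i^*\Big).
\end{equation}
It remains to choose the operators \eqref{eqn:T} on finite-dimensional subspaces. The maps of the model will be the $T_{v,e}$ and the components $H_v\to H_{v,e}$ of the $T_{v,0}$.

\emph{Step 2: probabilities and resistances.} Fix $v$ and put $s_e=(a_e^2/c_e)^{1/3}$, so that $N_v=\sum_{e\in E_v}c_es_e$ and $a_e^2=c_es_e^3$. Choose a median $s_*$: the edges with $s_e\ge s_*$ contribute at least half of $N_v$, and so do the edges in $F=\{e\in E_v:s_e\le s_*\}$. For $e\in F$ define
\[
\pi_e=\frac{c_es_e^2}Z,\qquad r_e=\frac4{Zs_e},\qquad\mbox{where}\quad Z=\sum_{e\in F}c_es_e^2,
\]
and put $\bar r=\sum_{e\in F}\pi_er_e$. Since $Z\le s_*N_v$ and $\bar a_v^2\ge s_*^2N_v/2$,
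\begin{equation}\label{eqn:entries}
\pi_e/r_e\le a_e^2,\qquad1/r_e\le\bar a_v^2/2,\qquad1/\bar r\le\bar a_v^2/2.
\end{equation}
With $N_F=\sum_{e\in F}c_es_e\ge N_v/2$, we have $\bar r=4N_F/Z^2$ and $\sum_{e\in F}\sqrt{c_e\pi_e}=N_F/\sqrt Z$. Hence
\begin{equation}\label{eqn:gain}
\bar r^{-1/2}\Big(\sum_{e\in F}\sqrt{c_e\pi_e}\Big)^2=\tfrac12N_F^{3/2}\ge\tfrac16N_v^{3/2}.
\end{equation}
Let $m=\lfloor1/(6\sigma\sqrt{\bar r})\rfloor$. For small $\varepsilon$ we have $m\bar r\ge\max_{e\in F}r_e$ and $m\ge1/(12\sigma\sqrt{\bar r})$.

\emph{Step 3: the tree.} For a word $\omega=e_1\cdots e_t$ in the alphabet $F$, put $\pi(\omega)=\prod_l\pi_{e_l}$ and $r(\omega)=\sum_lr_{e_l}$. Call $r(\omega)+t\bar r$ its \emph{duration}. Let $\cT$ be the tree of words all of whose proper prefixes have duration less than $m\bar r$. Its words have length at most $m$ and satisfy $r(\omega)\le2m\bar r$. Drawing independent letters with law $\pi$ until a leaf is reached gives a random path, which visits $\omega\in\cT$ with probability $\pi(\omega)$.

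Join $\omega$ to its child $\omega e$ by a link of resistance $r_e$. Add the following boundary links.
\begin{itemize}
\item If $v$ is a column, add one link at the root $\emptyset$, of resistance $\bar r$.
\item If $v$ is a row, add one link at each leaf $\omega$, of resistance $r_\omega=3m\bar r-r(\omega)\ge\bar r$.
\end{itemize}
Every path from the root to a leaf, with its boundary link, has total resistance at most $3m\bar r$. For rows there is equality.

The nodes index coordinates of $H_v$. The links ending in a letter $e$ index coordinates of $H_{v,e}$, and the boundary links index further coordinates of one fixed $H_{v,e}$. Define $G_vu$ on the three types of links by
\[
\frac{u(\omega e)-\sqrt{\pi_e}\,u(\omega)}{\sqrt{r_e}},\qquad\frac{u(\emptyset)}{\sqrt{\bar r}},\qquad-\frac{u(\omega)}{\sqrt{r_\omega}},
\]
respectively. Let $T_{v,e}$ consist of the terms $-\sqrt{\pi_e/r_e}\,u(\omega)$, with $T_{v,e}=0$ for $e\notin F$. Let $T_{v,0}$ consist of all other terms. In $T_{v,0}$, each link involves one node and each node occurs in at most two links. So \eqref{eqn:entries} implies \eqref{eqn:T}.

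Write $u(\omega)=\sqrt{\pi(\omega)}\,\varphi(\omega)$, and set $\varphi=0$ at the outer ends of the boundary links. Then $\|u\|^2$ is the expected sum of $\varphi^2$ over the nodes of the random path. Likewise, $\|G_vu\|^2$ is the expected sum, over its links, of the squared increment of $\varphi$ divided by the resistance. The Cauchy--Schwarz inequality along each path gives
\[
\|u\|^2\le(m+1)\,3m\bar r\,\|G_vu\|^2\le9m^2\bar r\,\|G_vu\|^2.
\]
Thus all nonzero singular values of $\frac12G_v$ and of its adjoint are at least $\sigma$.

\emph{Step 4: the solution.} If $v$ is a column, let $\xi_v(\omega)=\sqrt{\pi(\omega)}$. Then $G_v\xi_v$ is supported on the root link. By Wald's identity, the expected duration of the random leaf is $2\bar r$ times its expected length. Hence $\|\xi_v\|^2\ge m/2$.

If $v$ is a row, let $\xi_v=-G_vu$ with $\varphi(\omega)=3m\bar r-r(\omega)$. On each link, $\xi_v$ is the square root of the resistance times the probability that the random path uses the link. So $\|\xi_v\|^2=3m\bar r$. Telescoping along the path gives $\langle\xi_v,G_vu'\rangle=-u'(\emptyset)$ for all $u'$, so $G_v^*\xi_v$ is supported at the root.

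By \eqref{eqn:K} and Step 3, the unit vector
\[
x^0=\bigoplus_v\big(N_v^{3/2}/\Gamma\big)^{1/2}\,\xi_v/\|\xi_v\|
\]
is orthogonal to the null space of $K$ and lies in the spectral subspace of $K^*K$ for $[\sigma^2,\infty)$.

\emph{Step 5: the reached mass.} Attach to each word its node, the link from its parent, and its boundary link if it has one. The data $Kx^0$ involve only empty words. The components of $T_{v,0}$ and their adjoints preserve words, $T_{v,e}^*$ deletes a last letter, and $T_{v,e}$ appends $e$. The map $T_{v,e}$ is used only in a product with block $e$, and then at most once. Hence the reached subspaces involve only words that are subsequences of the sequence of blocks used. Call these words \emph{available}.

Let $\mu_v$ be the sum of $\pi(\omega)$ over the available words of $\cT$. If block $e$ is used $Q_e$ times, Lemma \ref{lem:subseq} and \eqref{eqn:gain} give
\begin{equation}\label{eqn:mu}
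\frac{\mu_v}m\le\frac{144\,\sigma}{N_v^{3/2}}\sum_{e\in E_v}c_e(Q_e+1).
\end{equation}
For a column, the available words carry at most the fraction $2\mu_v/m$ of $\|\xi_v\|^2$. For a row, note that prefixes of available words are available. So the interior links of available words carry mass at most $\bar r\mu_v$. Similarly, the longest available prefix of the random path has expected duration at most $2\bar r\mu_v$. Leaves have duration at least $m\bar r$, so the random leaf is available with probability at most $2\mu_v/m$. The boundary links of available words therefore carry mass at most $6\bar r\mu_v$.

In both cases the fraction is at most $3\mu_v/m$. Every edge has two endpoints, so by \eqref{eqn:mu} the reached mass is at most
\[
864\,\sigma\,\Gamma^{-1}\sum_{e\in E}c_e(Q_e+1).
\]
For small $\varepsilon$, Lemma \ref{lem:reduce} applies with $B=\Gamma/(2000\sigma)$. This proves (ii).
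\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nec}]
Fix $v$ and let $\theta=\sum_{e\in E_v}a_e^2/p_e^2$. Choose $c_e=a_e^2/p_e^3$ on $E_v$ and $c_e=\kappa>0$ elsewhere. Then $N_v=\theta$. Since the weights do not depend on $c$, Theorem \ref{thm:comp}(ii) gives $\theta+\kappa\sum_ep_e\ge C_\nu^{-1}\theta^{3/2}$. Let $\kappa\to0$.
\end{proof}

\subsection{The plain problem}

We write $|\cG|$ for the number of edges of a subgraph $\cG$.

\begin{prop}\label{prop:graph}
Consider the plain problem with unit costs. Let $\cG_1,\dots,\cG_L$ be edge-disjoint subgraphs of the graph $E$. Suppose that in $\cG_\ell$
\begin{itemize}
\item all edges satisfy $a_e\ge b_\ell>0$ and all degrees are at least $d_\ell>0$;
\item for simple random walk from any vertex, the $t_\ell$th edge traversed equals any given edge with probability at most $2/|\cG_\ell|$.
\end{itemize}
Put $\Theta_\ell=|\cG_\ell|\,b_\ell\sqrt{d_\ell}/t_\ell$ and $\Theta=\sum_\ell\Theta_\ell$. Then $\comp(\varepsilon,\delta)\ge\Theta/(400\sigma)$ for small $\varepsilon$ and all $\delta\ge0$.
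\end{prop}

\begin{proof}
Fix $\ell$ and omit it from the notation. Let $\kappa=b\sqrt d/2$ and $m=\lfloor\kappa/\sigma\rfloor$, so that $m\ge\kappa/(2\sigma)$ for small $\varepsilon$. Take orthonormal vectors $[\omega]$ indexed by the walks $\omega$ in $\cG$ of length at most $2m-1$ that start at one fixed row. Place $[\omega]$ in the space $X_j$ or $Y_i$ of its last vertex. If that vertex is $v$, let
\[
V[\omega]=\deg(v)^{-1/2}\sum_{v'\sim v}[\omega v'],
\]
except that $V[\omega]=0$ for walks of length $2m-1$. Let $A$ be the restriction of $\kappa(V+V^*)$ to $X$. Each block of $V$ has norm at most $d^{-1/2}$. So $\|A_e\|\le b$ on $\cG$, and $A_e=0$ elsewhere.

Let $\psi_0$ be the vector of the trivial walk and $\psi_l=V^l\psi_0$. Then $\psi_0,\dots,\psi_{2m-1}$ are orthonormal, and the squared coefficients of $\psi_l$ form the law of the random walk of length $l$. With $\psi_{-1}=\psi_{2m}=0$,
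\[
A\psi_{2l+1}=\kappa(\psi_{2l}+\psi_{2l+2}),\qquad A^*\psi_{2l}=\kappa(\psi_{2l-1}+\psi_{2l+1}),\qquad0\le l<m.
\]
The span of the odd $\psi_l$ is thus invariant under $A^*A$. On it, $A$ is $\kappa$ times the sum of the identity and a nilpotent shift of size $m$, so its singular values are at least $\kappa/m\ge\sigma$. The unit vector $\xi=m^{-1/2}\sum_{l<m}(-1)^l\psi_{2l+1}$ has $A\xi\in\R\psi_0$.

A product with block $e$ appends or deletes the edge $e$. So only walks that are subsequences of the sequence of blocks used are reached. Suppose that this sequence has $Q$ terms in $\cG$, and discard its other terms. Embed an infinite random walk greedily, in rounds of $t$ steps. With conditional probability at least $\frac12$, the last edge of a round is not among the $\lfloor|\cG|/4\rfloor$ terms that follow the position at the start of the round. The round then either cannot be embedded or uses up more than $|\cG|/4$ terms. The expected length of the embedded prefix is therefore at most $2t(4Q/|\cG|+1)$. The reached mass of $\xi$ is at most this number divided by $m$, which is at most $32\sigma(Q+|\cG|)/\Theta_\ell$.

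Finally take the direct sum over $\ell$, with $x^0=\bigoplus_\ell(\Theta_\ell/\Theta)^{1/2}\xi_\ell$. After $B$ products the reached mass is at most $32\sigma(B+|E|)/\Theta$. For small $\varepsilon$, Lemma \ref{lem:reduce} applies with $B=\Theta/(100\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plain}]
The upper bounds follow from Theorem \ref{thm:comp}(i). In (ii) we use $\Gamma\le2n\big(2\sum_{k\le n}k^{-2s/3}\big)^{3/2}$, which has order $n^{\max(1,5/2-s)}$.

(i) Let $a_{(1)}\ge\dots\ge a_{(n)}$ be the entries of a row, and let $k$ maximize $k^{3/2}a_{(k)}$. Then $\sum_la_{(l)}^{2/3}\le(1+\ln n)\,k\,a_{(k)}^{2/3}$, and so
\begin{equation}\label{eqn:weak}
\Gamma\le2n(1+\ln n)^{3/2}k^{3/2}a_{(k)}.
\end{equation}
The edges with $a_e\ge a_{(k)}$ form a $d$-regular graph with $d\ge k$ and $nd$ edges.

We split this graph into expanders by the standard cutting procedure \cite{KVV}. Let $\Phi=1/(8\log_2(2nd))$, and let $\vol$ denote the sum of the current degrees. Repeat the following operations as long as possible.
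\begin{itemize}
\item Delete a vertex of degree less than $d/8$.
\item If a set $U$ has at most half the volume of its component and fewer than $\Phi\vol(U)$ outgoing edges, delete these edges.
\end{itemize}
The first operation removes at most $nd/4$ edges in total. For the second, charge $\Phi$ to each edge end in $U$. An edge end is charged at most $\log_2(2nd)$ times, because the volume of its component at least halves each time. So the second operation also removes at most $nd/4$ edges.

The remaining components $\cG_\ell$ contain at least $nd/2$ edges. They have degrees at least $d/8$ and conductance at least $\Phi$. By Cheeger's inequality \cite{SinclairJerrum}, the second eigenvalue of the random walk on $\cG_\ell$ is at most $1-\Phi^2/2$. The spectrum is symmetric because the graph is bipartite. The eigenfunction expansion thus bounds the probability that the $(t+1)$th edge is a given edge by $1/|\cG_\ell|+(1-\Phi^2/2)^t$. Hence we may take $t_\ell\le C\ln^3(2n)$, which gives $\Theta\ge C^{-1}nk^{3/2}a_{(k)}\ln^{-3}(2n)$. Now apply Proposition \ref{prop:graph} and \eqref{eqn:weak}.

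(ii) The complete bipartite graph has $b=n^{-s}$, $d=n$ and $t=2$, which gives $\Theta=\frac12n^{5/2-s}$. The $n$ diagonal edges, taken as separate subgraphs, have $b=d=t=1$ and give $\Theta=n$. Proposition \ref{prop:graph} yields the lower bound. The instances in the second family are block diagonal. On them, a product with a whole row or column, or with its adjoint, can be simulated by one block product. So order $n/\sigma$ such products are needed, and each costs $n$.
\end{proof}

\appendix
\section{Auxiliary estimates}\label{app}

The first lemma is a subsequence analogue of the square-root rule for broadcast schedules \cite{AmmarWong}.

\begin{lemma}\label{lem:subseq}
Let $\pi$ be a probability vector on a finite alphabet $F$, and let $c_e>0$. Suppose that a sequence contains each letter $e$ exactly $Q_e$ times. Then the sum $\mu$ of $\pi(\omega)$ over its distinct subsequences $\omega$, including the empty one, satisfies
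\[
\mu\le2\Big(\sum_e\sqrt{c_e\pi_e}\Big)^{-2}\sum_ec_e(Q_e+1).
\]
\end{lemma}

\begin{proof}
Let $Q=\sum_eQ_e$. For $0\le k\le Q$, let $\mu_k$ be the same sum for the sequence without its first $k$ terms, and put $\mu_{Q+1}=0$. Let $n_e(k)$ be the first position after $k$ that holds $e$, or $Q+1$ if there is none. Splitting by the first letter gives $\mu_k=1+\sum_e\pi_e\mu_{n_e(k)}$. In terms of $\Delta_k=\mu_k-\mu_{k+1}\ge0$, this reads
\[
1=\sum_e\pi_e\sum_{k\le l<n_e(k)}\Delta_l.
\]
Multiply by $\Delta_k$ and sum over $k$. For fixed $e$, the level sets of $n_e$ divide $\{0,\dots,Q\}$ into $Q_e+1$ intervals. An interval $I$ contributes at least $\frac12(\sum_{k\in I}\Delta_k)^2$ to the double sum over $k$ and $l$. As $\sum_k\Delta_k=\mu$, two applications of the Cauchy--Schwarz inequality give
\[
\mu\ge\frac{\mu^2}2\sum_e\frac{\pi_e}{Q_e+1}\ge\frac{\mu^2}2\,\frac{\big(\sum_e\sqrt{c_e\pi_e}\big)^2}{\sum_ec_e(Q_e+1)}.\qedhere
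\]
\end{proof}

The second lemma shows that products with arbitrary vectors do not help an algorithm. It adapts the hidden rotation arguments of \cite{SEAR,Chewi,DEM} to several spaces and maps.

\begin{lemma}\label{lem:rotate}
Consider finitely many Euclidean spaces $H_\alpha$, vectors $x_\alpha,y_\alpha\in H_\alpha$, and a finite family of maps $T:H_\alpha\to H_{\alpha'}$ that is closed under adjoints. Let $O_\alpha$ be independent Haar orthogonal maps of $H_\alpha\otimes\R^D$, fix a unit vector $\mathbf e\in\R^D$, and put
\[
\hat T=O_{\alpha'}(T\otimes I)O_\alpha^*,\qquad\hat x_\alpha=O_\alpha(x_\alpha\otimes\mathbf e),\qquad\hat y_\alpha=O_\alpha(y_\alpha\otimes\mathbf e).
\]
Let an algorithm receive $(\hat y_\alpha)$, make at most $Q$ products with the maps $\hat T$, and return $(z_\alpha)$. Let $U_\alpha$ be the reached subspaces for its sequence of products, starting from $\R y_\alpha$. If $D$ is large in terms of $Q$ and the spaces $H_\alpha$, then with probability at least $\frac34$,
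\[
\|z_\alpha-\hat x_\alpha\|^2\ge\tfrac12\dist(x_\alpha,U_\alpha)^2\quad\mbox{for all }\alpha.
\]
\end{lemma}

\begin{proof}
Fix the internal randomness of the algorithm, and reveal the rotations gradually. First reveal the $\hat y_\alpha$. For a product $\hat Tz$, reveal $O_\alpha^*z$ and then the value of $O_{\alpha'}$ at $(T\otimes I)O_\alpha^*z$. At the end, reveal each $O_\alpha^*z_\alpha$.

At any moment, let $\mathcal L_\alpha$ be the span of the vectors at which $O_\alpha$ is known. By the invariance of Haar measure and induction, the $O_\alpha$ are conditionally independent, and each is a uniformly distributed isometry from $\mathcal L_\alpha^\perp$ onto $(O_\alpha\mathcal L_\alpha)^\perp$. Thus $O_\alpha^*z$ is a known vector in $\mathcal L_\alpha$ plus a known multiple of a uniform unit vector in $\mathcal L_\alpha^\perp$. We may generate this unit vector as the normalized projection of a fresh standard Gaussian $g\in H_\alpha\otimes\R^D$. Then $O_\alpha^*z\in\mathcal L_\alpha+\R g$.

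Each $g$ consists of $\dim H_\alpha$ Gaussian vectors in $\R^D$. The total number of such vectors has a bound $N$ that does not depend on $D$. Draw $N$ of them in advance, and let $\mathcal Z$ be their span. Induction over the products gives
\[
\mathcal L_\alpha\subset U_\alpha\otimes\mathbf e+H_\alpha\otimes\mathcal Z,
\]
and at the end $O_\alpha^*z_\alpha\in\mathcal L_\alpha$. Projecting $O_\alpha^*z_\alpha-x_\alpha\otimes\mathbf e$ onto $H_\alpha\otimes\mathcal Z^\perp$ shows that
\[
\|z_\alpha-\hat x_\alpha\|\ge\dist(x_\alpha,U_\alpha)\dist(\mathbf e,\mathcal Z).
\]
For $D\ge8N$ we have $\E[1-\dist(\mathbf e,\mathcal Z)^2]=N/D\le\frac18$. Markov's inequality completes the proof.
\end{proof}

\end{document}
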